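# A Short Proof of the Regret Bound for Adaptive UFH, with Its Dependence on the Confidence Level Corrected

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Xu, Ren and Li analyze an uncoordinated frequency hopping (UFH) receiver that listens on $k$ of $n$ channels for $T$ timeslots. Their main theorem states that, for suitable parameters and large enough $T$, its regret against an adaptive jammer is at most $6k\sqrt{Tn\ln n}$ with probability at least $1-\delta$. We give a short, self-contained analysis of the same algorithm. The exploration mass, which the usual proof discards, cancels the nonlinear part of the weight update in every timeslot, so no second-order term of the potential has to be controlled. With the same parameters and the same condition on $T$, we obtain the bound $3k\sqrt{Tn\ln n}+\frac32\sqrt{kTn\ln(n/\delta)}$ for every $\delta\in(0,1)$. This gives the stated bound whenever $\delta\ge n^{1-4k}$. The original statement places no such restriction on $\delta$, and we show that it is false without one. For $n\ge2k$, our restriction is optimal up to the constant in the exponent.**

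## I. Introduction

A sender and a receiver who share no secret cannot agree on a hopping sequence that is hidden from a jammer. In UFH they hop independently, and a packet gets through when they meet on an unjammed channel. Wang et al. [1] let the receiver learn where to listen by running a multi-armed bandit (MAB) algorithm. Their delivery-time guarantees rest on one regret bound, Theorem 1 of [1].

That theorem is adapted from György, Linder, Lugosi and Ottucsák [2], whose proof is the simplest we know for this algorithm. Most of the work in that proof concerns a quadratic term in the growth of the total weight. The term has to be justified, estimated, compared with the best strategy and finally absorbed. We show that it need not appear at all. The contributions of this paper are:

- We prove that in each timeslot, on every run, the logarithm of the total weight grows by at most a fixed multiple of the gain just collected, plus a constant. This takes two displayed formulas and one condition on the parameters.
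- We deduce a regret bound for every $\delta\in(0,1)$, with the algorithm, parameters and condition on $T$ of [1]. It gives $6k\sqrt{Tn\ln n}$ for $\delta\ge n^{1-4k}$. The bound of [2] gives this for $\delta\ge n^{1-k}$ when $k$ divides $n$.
- We show that the statement in [1], read literally for all $\delta$, is false and cannot be achieved by any receiver. For the algorithm of [1] with $n\ge 2k$, it fails for every fixed $\delta<n^{1-144k}$ once $T$ is large.

Section II sets up the problem and Section III reviews earlier proofs. Section IV states the algorithm and the theorem. Section V contains the proof and the counterexamples, and Section VI concludes.

## II. Problem Formulation

### A. System Model

There are $n\ge2$ channels. In timeslot $t=1,\dots,T$ the receiver listens on a set $I_t$ of $k$ channels, where $1\le k\le n$ (this is $k_r$ in [1]). Such a set is called a *strategy*, and there are $N=\binom nk$ of them. Channel $f$ has a gain $g_{f,t}\in[0,1]$, which the receiver observes only if $f\in I_t$. In [1] the gain is 1 if the channel carries an unjammed packet and 0 otherwise.

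### B. Attack Model

The gains of timeslot $t$ may be random and may depend arbitrarily on the past, including $I_1,\dots,I_{t-1}$. They are fixed before $I_t$ is drawn. This covers both the oblivious and the adaptive jammer of [1]. We write $\mathbb E_t$ for expectation conditioned on the past and on the gains of timeslot $t$.

### C. Regret

Put
$$
g_{i,t}=\sum_{f\in i}g_{f,t},\qquad G_f=\sum_{t=1}^Tg_{f,t},\qquad G_i=\sum_{f\in i}G_f,\qquad \widehat G=\sum_{t=1}^Tg_{I_t,t}.
$$
The *regret* is $R_T=\max_iG_i-\widehat G$, where the maximum is over all strategies.

## III. Related Work

**High-probability bounds for bandits.** Exponential weights with forced exploration and upward-biased gain estimates is the Exp3.P method of Auer et al. [3]; a streamlined analysis is in [4]. György et al. [2] extended the method to paths in a graph, and Algorithm 1 below is their algorithm applied to sets of channels. The proof in [1] is deferred to a full version, which we have not seen, and is described there as based on [2].

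The analysis in [2] combines a concentration lemma with a potential argument in four steps:

1. Check that the exponents are at most 1, and expand the exponential to second order.
2. Bound the second moment by the sum of all channel estimates.
3. Bound that sum by a multiple of the estimated gain of the best strategy.
4. Move this term across the inequality, and check the sign of the resulting coefficient.

Lemma 2 below replaces all four steps. Lemma 3 is the usual concentration lemma [2, Lemma 1], with a constant better by a factor of two, and we claim no new idea in it. The expansion it uses is also applied to gain estimates in [5, Lemma A.9].

**Implicit exploration.** Neu [6] gives a short analysis of a different algorithm, Exp3-IX, which has no forced exploration. His concentration lemma uses $z/(1+z/2)\le\ln(1+z)$, which is our inequality (4) with $z=e^x-1$. His potential argument still has a second-order term, which he controls by a further use of concentration. We apply the inequality to the potential instead, with the exploration mass supplying the correction. We have not found this step in earlier work.

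**Lower bounds.** Gerchinovitz and Lattimore [7] show that for $k=1$ regret of order $\sqrt{Tn\ln(1/\delta)}$ is unavoidable at confidence $1-\delta$. The need for some dependence on $\delta$ is therefore known. Section V-B gives direct arguments for the statement in [1].

## IV. The Proposed Approach

### A. Solution Overview

The receiver picks channel $f$ with a probability $q_f$ made up of a weight-driven part and an exploration part. Only the weight-driven part contributes to the growth of the total weight. The usual proof bounds it by $q_f$, and so loses the exploration part.

We keep that part. It makes the weight-driven probability at most $q_f(1-x_f/2)$, where $x_f$ is the scaled gain estimate of the channel. The factor $1-x_f/2$ is enough to turn $e^{x_f}-1$ into $x_f$.

### B. The MAB-based Algorithm and Its Regret

Fix a set $\mathcal C$ of $\lceil n/k\rceil$ strategies that together cover all channels.

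> **Algorithm 1** ([1], [2]). *Parameters:* $\beta>0$, $\eta>0$, $0<\gamma<1$.
>
> Start with $w_{i,0}=1$ for every strategy $i$, and write $W_t=\sum_iw_{i,t}$. For $t=1,\dots,T$:
>
> 1. Draw $I_t$ from the distribution $p_{i,t}=(1-\gamma)\dfrac{w_{i,t-1}}{W_{t-1}}+\dfrac{\gamma}{|\mathcal C|}\mathbf 1\{i\in\mathcal C\}$.
> 2. For each channel $f$, compute $q_{f,t}=\sum_{i\ni f}p_{i,t}$.
> 3. Form the estimates $g'_{f,t}=\dfrac{g_{f,t}\mathbf 1\{f\in I_t\}+\beta}{q_{f,t}}$ and $g'_{i,t}=\sum_{f\in i}g'_{f,t}$.
> 4. Set $w_{i,t}=w_{i,t-1}e^{\eta g'_{i,t}}$.

Let $G'_f=\sum_tg'_{f,t}$ and $G'_i=\sum_{f\in i}G'_f$. Then $W_0=N$ and $w_{i,T}=e^{\eta G'_i}$.

For $\delta\in(0,1)$, the parameters and the condition on $T$ in [1] are
$$
\beta=\sqrt{\frac{k}{nT}\ln\frac n\delta},\qquad \eta=\sqrt{\frac{\ln n}{4Tn}},\qquad \gamma=2\eta n,\qquad T\ge\max\Big\{\frac kn\ln\frac n\delta,\ 4n\ln n\Big\}.\tag{1}
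$$
These formulas are partly illegible in our copy of [1]. We read them as the tuning of [2, Theorem 1], with $k|\mathcal C|$ replaced by $n$ and $\ln N$ by $k\ln n$. Part (a) below does not depend on this reading.

***Theorem 1:*** Let $\delta\in(0,1)$, and let the gains be chosen by any adversary of Section II-B.

(a) If
$$
k\eta(1+\beta)|\mathcal C|\le2\gamma,\tag{2}
$$
then with probability at least $1-\delta$ Algorithm 1 satisfies
$$
R_T\le\gamma kT+\frac{\ln N}{\eta}+n\beta T+\frac{k}{2\beta}\ln\frac n\delta .
$$

(b) Under (1), with probability at least $1-\delta$,
$$
R_T\le3k\sqrt{Tn\ln n}+\frac32\sqrt{kTn\ln\frac n\delta}.\tag{3}
$$
If also $\delta\ge n^{1-4k}$, the right-hand side is at most $6k\sqrt{Tn\ln n}$.

The restriction on $\delta$ is mild. For example, with $n=14$ and $k=3$, as in the simulations of [1], it admits every $\delta\ge2.5\cdot10^{-13}$.

## V. Performance Analysis

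### A. The Regret Bound

We use the inequality
$$
(1-x/2)(e^x-1)\le x\qquad(x\ge0),\tag{4}
$$
which is a rearrangement of $\tanh(x/2)\le x/2$.

***Lemma 2:*** If (2) holds, then in every timeslot of every run,
$$
(1-\gamma)\ln\frac{W_t}{W_{t-1}}\le\eta\,(g_{I_t,t}+n\beta).
$$

*Proof:* Fix $t$ and omit it from the channel subscripts. Let $\pi_i=w_{i,t-1}/W_{t-1}$, $r_f=\sum_{i\ni f}\pi_i$ and $x_f=k\eta g'_f$. By (2), $q_fx_f\le k\eta(1+\beta)\le2\gamma/|\mathcal C|$. Since some member of $\mathcal C$ contains $f$,
$$
(1-\gamma)r_f\le q_f-\frac{\gamma}{|\mathcal C|}\le q_f\Big(1-\frac{x_f}2\Big).\tag{5}
$$
By convexity, $e^{\eta g'_{i,t}}\le\frac1k\sum_{f\in i}e^{x_f}$. Using $\ln y\le y-1$ with $y=W_t/W_{t-1}=\sum_i\pi_ie^{\eta g'_{i,t}}$, and then (5) and (4), we get
$$
(1-\gamma)\ln\frac{W_t}{W_{t-1}}\le\frac1k\sum_f(1-\gamma)r_f\,(e^{x_f}-1)\le\frac1k\sum_fq_fx_f=\eta\,(g_{I_t,t}+n\beta).\qquad\blacksquare
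$$

***Lemma 3:*** With probability at least $1-\delta$, every channel $f$ satisfies $G_f-G'_f\le\frac1{2\beta}\ln\frac n\delta$.

*Proof:* Write $g=g_{f,t}$ and $q=q_{f,t}$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $g\le1$,
$$
\mathbb E_t\,e^{-2\beta g\mathbf 1\{f\in I_t\}/q}\le1-2\beta g+2\beta^2/q\le e^{-2\beta g+2\beta^2/q}.
$$
This says that $\mathbb E_t\,e^{2\beta(g_{f,t}-g'_{f,t})}\le1$. Iterating over $t$ and summing over $f$ gives $\mathbb E\sum_fe^{2\beta(G_f-G'_f)}\le n$. By Markov's inequality, the sum is at most $n/\delta$ with probability at least $1-\delta$. $\blacksquare$

*Proof of Theorem 1:* (a) Sum Lemma 2 over $t$, and use $W_0=N$ and $W_T\ge e^{\eta G'_i}$. For every strategy $i$,
$$
(1-\gamma)\Big(G'_i-\frac{\ln N}{\eta}\Big)\le\widehat G+n\beta T.\tag{6}
$$
Hence
$$
G_i-\widehat G\le\gamma G_i+(1-\gamma)\Big(G_i-G'_i+\frac{\ln N}\eta\Big)+n\beta T.
$$
Now use $G_i\le kT$, and apply Lemma 3 to the $k$ channels of $i$.

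(b) Under (1) we have $\beta\le1$ and $\gamma\le1/2$. Also $k|\mathcal C|\le2n$, so (2) holds. Since $\ln N\le k\ln n$, the four terms in (a) are at most
$$
k\sqrt{Tn\ln n},\qquad 2k\sqrt{Tn\ln n},\qquad \sqrt{kTn\ln(n/\delta)},\qquad \tfrac12\sqrt{kTn\ln(n/\delta)}.
$$
This proves (3). Finally, $\delta\ge n^{1-4k}$ means $\ln(n/\delta)\le4k\ln n$, and then the second term of (3) is at most $3k\sqrt{Tn\ln n}$. $\blacksquare$

**Discussion.** The shorter argument also gives a stronger result. Theorem 1 of [2] assumes $\beta\le1$ and $2\eta k|\mathcal C|\le\gamma$, which together imply (2). Its bound has an extra term $2\eta k^2|\mathcal C|T$, and its confidence term is twice ours. Under (1), its hypothesis requires that $k$ divide $n$, and its bound becomes $4k\sqrt{Tn\ln n}+2\sqrt{kTn\ln(n/\delta)}$.

Our proof of (a) uses only that the strategies have $k$ elements and that $\mathcal C$ covers the channels. It therefore applies unchanged to the paths of [2].

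### B. The Dependence on $\delta$

The results of this subsection are not used in the proof of Theorem 1. They show why the statement of [1] has to be corrected. The first holds for every algorithm and every choice of parameters.

***Theorem 4:*** Let $n=2$, $k=1$, $T\ge200$ and $\delta=3^{-T}$, so that the condition on $T$ in (1) holds. There is an oblivious adversary against which every receiver has $R_T>6k\sqrt{Tn\ln n}$ with probability greater than $\delta$.

*Proof:* In each timeslot, an independent fair coin gives gain 1 to one channel and gain 0 to the other. Any receiver collects nothing with probability $2^{-T}>\delta$. One of the two channels has total gain at least $T/2$, so on this event $R_T\ge T/2$. Since $T>288\ln2$, we have $T/2>6\sqrt{2T\ln2}$. $\blacksquare$

For Algorithm 1, the second term of (3) has the right order even against a static jammer.

***Theorem 5:*** Fix $n\ge2k$, $\delta\in(0,1)$ and $c<1-k/n$. Let $k$ fixed channels always have gain 1, and let the others always have gain 0. Then Algorithm 1 with the parameters (1) satisfies
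$$
\Pr\Big[R_T>c\sqrt{kTn\ln(n/\delta)}\Big]\to1\qquad(T\to\infty).
$$
In particular, if $\delta<n^{1-144k}$, then $R_T>6k\sqrt{Tn\ln n}$ with probability tending to 1.

*Proof:* Let $B$ be the set of the $n-k$ channels with gain 0, and let $Y_t=|I_t\cap B|$. Then $R_T=\sum_tY_t$. Put
$$
Q=\sum_t\mathbb E_tY_t=\sum_t\sum_{f\in B}q_{f,t}.
$$
All $o(1)$ terms below are deterministic.

By (6) and $\widehat G\le kT$, every strategy has $G'_i\le(1+o(1))kT$. Averaging over the strategies contained in $B$ gives
$$
\sum_t\sum_{f\in B}\frac{\beta}{q_{f,t}}=\sum_{f\in B}G'_f\le(1+o(1))(n-k)T.
$$
The left side has $(n-k)T$ terms, so the Cauchy–Schwarz inequality yields
$$
Q\ge(1-o(1))(n-k)\beta T=(1-o(1))\Big(1-\frac kn\Big)\sqrt{kTn\ln(n/\delta)}.
$$

Fix $\epsilon\in(0,1)$ and put $\lambda=2\epsilon/k$. Since $Y_t^2\le kY_t$, the expansion used in Lemma 3 gives $\mathbb E_te^{-\lambda Y_t}\le e^{-\lambda(1-\epsilon)\mathbb E_tY_t}$. Hence $\mathbb E\,e^{\lambda((1-\epsilon)Q-R_T)}\le1$. By Markov's inequality, $R_T\ge(1-\epsilon)Q-T^{1/4}$ with probability tending to 1. Choosing $\epsilon$ with $(1-\epsilon)(1-k/n)>c$ proves the first claim.

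For the second, take $c=6\sqrt{k\ln n/\ln(n/\delta)}$. When $\delta<n^{1-144k}$, we have $c<1/2\le1-k/n$. $\blacksquare$

## VI. Conclusion

Keeping the exploration mass in the potential argument reduces the analysis of the UFH algorithm to one deterministic inequality and one application of Markov's inequality. Under the parameters of [1], this proves (3) for every $\delta\in(0,1)$, and the bound $6k\sqrt{Tn\ln n}$ for $\delta\ge n^{1-4k}$. For $n\ge2k$ and large $T$, the latter bound is false when $\delta<n^{1-144k}$. We have not determined the exact threshold between these two values.
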